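# Penalty Errors for Semialgebraic Optimal Control Problems with Nonregular Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how fast integral penalization recovers the value of an optimal control problem with mixed constraints when the extended velocity set is convex but no constraint qualification holds. The data are continuous, semialgebraic and possibly time dependent, the dynamics have linear growth, and the control and initial sets are compact. For a scalar state, the error is at most the reciprocal of an iterated logarithm of the penalty parameter. The number of logarithms depends on the problem and can be arbitrarily large. For two states there is no general rate: problems with linear dynamics and quadratic constraints can converge more slowly than any prescribed sequence. With eleven states and rational coefficients, the value can be a noncomputable number.

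## I. INTRODUCTION

Moving a mixed constraint into the cost is a common way both to derive optimality conditions and to compute. De Pinho and Silva [1] (see also [2]) use it for nonsmooth mixed constraints. One step of their argument is that the penalized values converge to the true value when the "extended velocity set" is convex. That step gives no rate.

Quantitative results in this area generally rest on regularity of the constraints. The bounded slope condition [3] and calmness conditions [4] control the distance to the admissible controls, and exact penalization has been proved under Slater-type and related hypotheses [5]. Nonregular constraints are studied as well [6], and singular and high-index problems are among the motivations for integral penalty methods [7].

In finite dimensions regularity is not needed. For a compact semialgebraic program with continuous data, the Łojasiewicz inequality makes some power of the violation an exact penalty [8], [9]. The error of the linear penalty then decays like a power of the parameter. We know of no result that decides whether semialgebraic control problems admit any comparable estimate.

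In this paper we show that they do when the state is scalar, with iterated logarithms in place of powers, and that they do not in any higher dimension. We study the problem

$$
(Q)\qquad
\begin{cases}
\text{Minimize } l(x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),w(t)),\quad w(t)\in W &\text{a.e. } t\in[0,1],\\
g(t,x(t),w(t))\le 0 &\text{a.e. } t\in[0,1],\\
x(0)\in C_0,
\end{cases}
$$

where $x\in\mathbb R^n$, $w\in\mathbb R^k$ and $g$ takes values in $\mathbb R^m$.

A *process* is a pair $(x,w)$, with $x$ absolutely continuous and $w$ measurable, that satisfies all the constraints except possibly $g\le0$. It is *admissible* if it satisfies that one too. Its *violation* is

$$
\operatorname{viol}(x,w)=\int g^+(t,x(t),w(t))\,dt,\qquad g^+=\max\{0,g_1,\dots,g_m\}.
$$

As in [1], problem $(Q_i)$ is to minimize $l(x(1))+i\operatorname{viol}(x,w)$ over all processes. Our object is the *penalty error*

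$$
\Delta(i)=\inf(Q)-\inf(Q_i)\ge 0 .
$$

## II. PRELIMINARIES

We write $\|s\|$ for the distance from $s\in\mathbb R$ to $\mathbb Z$, and $s^\pm=\max\{0,\pm s\}$. The $p$-th iterate of the logarithm is $\log^{(p)}$. For $\rho>0$ we set

$$
E(\rho)=\exp(-1/\rho),
$$

and $E^p$ is the $p$-th iterate of $E$. The function $E$ is increasing and $E(\rho)<\rho/2$. Near zero, the inverse of $E^p$ is $\varepsilon\mapsto1/\log^{(p)}(1/\varepsilon)$.

A *band* is a set $\{(t,x):a<t<b,\ \xi_-(t)<x<\xi_+(t)\}$ in the plane, where $\xi_-<\xi_+$ are bounded semialgebraic $C^1$ functions.

We use cell decomposition, monotonicity and definable choice in o-minimal structures [10]. We also use two facts about germs of semialgebraic functions at $0^+$ [11]: they form a real closed field, and each nonzero germ is asymptotic to some $ct^e$ with $e\in\mathbb Q$.

## III. AUXILIARY RESULTS

From now on, *definable* means definable in the Pfaffian closure of the real field.

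**Proposition 3.1** ([12], [13])**:** This structure is o-minimal and has the following properties.

(a) The exponential function is definable. So is each maximal solution of $\dot x=B(t,x)$, where $B$ is semialgebraic and $C^1$ on a band.

(b) If $r$ is a positive definable function on $(0,\rho_0)$, then $r(\rho)\ge E^p(\rho)$ for some $p$ and all small $\rho$.

Part (a) concerns individual solutions. It does not say that the flow is definable, so it gives no estimate of the dependence on initial data.

**Proposition 3.2** (see [14, Ch. 2])**:** Let the multifunction $F$ have compact graph and convex, possibly empty, values. Every sequence of solutions of $\dot x\in F(t,x)$ on compact intervals has a subsequence whose graphs converge to the graph of a solution.

The next lemma is the simplest case of Khovanskii's Rolle argument [15].

**Lemma 3.3:** Let $B$ be semialgebraic and $C^1$ on a band, and let $S$ be semialgebraic. The times at which a solution of $\dot x=B(t,x)$ lies in $S$ form a union of intervals whose number is bounded independently of the solution.

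*Proof.* Decompose the band into cells compatible with $S$, so that on each cell $x=\theta(t)$ the function $\theta$ is $C^1$ and $\dot\theta-B(t,\theta)$ has constant sign. If the sign is zero, a solution that meets the cell follows it. Otherwise a solution meets the cell at most once. ∎

## IV. MAIN RESULTS

### A. Hypotheses

**(H1)** The functions $f,g,l$ are continuous and semialgebraic, and the sets $W,C_0$ are compact and semialgebraic.

**(H2)** There is a constant $c$ with $|f(t,x,w)|\le c(1+|x|)$ on $[0,1]\times\mathbb R^n\times W$, and $(Q)$ has an admissible process.

The convexity hypothesis is that of [1]:

**(CC)** For every $(t,x)$, the set $\{(f(t,x,w),\,g^+(t,x,w)+s):w\in W,\ s\ge0\}$ is convex.

We call $(Q)$ *elementary* if it has an admissible process, $W$ and $C_0$ are convex polytopes, $l$ is linear, $f$ is a linear function of $w$ alone, and $g$ is polynomial and affine in $w$. Elementary problems satisfy H1, H2 and CC.

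### B. Scalar state

**Theorem 4.1:** Let $n=1$ and assume H1, H2 and CC. Then there is an integer $p$, depending on the problem, such that for all small $\varepsilon>0$ every process with violation at most $\varepsilon$ ends within $1/\log^{(p)}(1/\varepsilon)$ of the endpoint of an admissible process. Moreover,

$$
\Delta(i)\le \frac1{\log^{(p+1)} i}\qquad\text{for all large } i .
$$

No fixed number of logarithms serves for all problems.

**Theorem 4.2:** For every $p\ge1$ there is an elementary problem with $n=m=1$ such that $\Delta(i)\ge 1/(3\log^{(p)}i)$ for all large $i$.

### C. Vector state

For $m=1$, the paper [1] also considers an interiority hypothesis, which here reads:

**(INT)** For every $(t,x)$ there is $w\in W$ with $g(t,x,w)<0$.

**Theorem 4.3:** Let $(b_i)$ be any sequence of positive numbers tending to zero. Each of the following classes contains a problem with $\Delta(i)\ge b_i$ for all large $i$:

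(a) elementary problems with $n=2$ and $g$ of degree two;

(b) problems with $n=3$, $m=1$ and locally Lipschitz data that satisfy H1, H2, CC and INT.

These examples use specially chosen real coefficients. Restricting to rational coefficients does not restore an effective rate.

**Theorem 4.4:** There is an elementary problem with $n=11$, rational data and $g$ of degree two whose value is not a computable real number. For this problem, no computable sequence tending to zero bounds $\Delta(i)$ from above.

Thus no algorithm approximates this value to every prescribed accuracy, whether it uses penalties or not. We do not claim that the dimension in Theorem 4.4 is minimal. The example for Theorem 4.3(a) depends on time, and we leave autonomous problems with $n=2$ open.

## V. PROOFS OF THEOREMS 4.2–4.4

### A. Proof of Theorem 4.2

We chain $p$ saddle-node passages. This is the mechanism that produces iterated logarithms in Dulac's problem [16].

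Put $t_j=j/p$ and

$$
\pi(t)=\prod_{j=1}^p(t_j-t),\qquad \chi(t)=-\prod_{j=1}^p\Big(t_j-\frac1{2p}-t\Big).
$$

Minimize $-x(1)$ subject to

$$
\dot x=u,\quad x(0)=0,\quad (u,v)\in[0,1]^2,\quad \pi(t)^4u-\pi(t)\chi(t)\,xv\le0 .
$$

The function $\chi/\pi^3$ is negative on the first half of each interval $(t_{j-1},t_j)$ and positive on the second half. An admissible process satisfies $0\le\dot x\le(\chi/\pi^3)^+x$, and the coefficient is locally bounded on $[t_{j-1},t_j)$. Gronwall's inequality and continuity give $x\equiv0$. Hence $\inf(Q)=0$.

Let $s_0=1/(4p)$. There is $c>0$ such that $\chi/\pi^3\ge c/s^3$ whenever $s=t_j-t\in(0,s_0]$. For small $\eta>0$, use the controls

- $(u,v)=(1,0)$ on $[0,\eta]$;
- $(u,v)=(\min\{1,cx/s^3\},\,1)$ on each interval $[t_j-s_0,t_j)$;
- $(u,v)=(0,0)$ elsewhere.

The violation is at most $\eta$.

Suppose $x(t_j-s_0)\ge\eta'$ with $\eta'$ small, and put $s_1=1/\log(1/\eta')$. If $u<1$ for all $s\in[s_1,s_0]$, then

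$$
x(t_j-s_1)\ge\eta'\exp\Big(\frac c{2s_1^2}-\frac c{2s_0^2}\Big)>1,
$$

which is impossible. Once $u=1$, it stays so until $t_j$, because $x/s^3$ increases. Therefore $x(t_j)\ge1/\log(1/\eta')$.

After $p$ stages we get $x(1)\ge1/\log^{(p)}(1/\eta)$. The choice $\eta=i^{-2}$ gives $\Delta(i)\ge1/\log^{(p)}(i^2)-1/i$, which proves the theorem. ∎

### B. Proof of Theorem 4.3

**Step 1: A family of problems.** For $\alpha\in(0,\frac12)$ and $\beta\in(0,\frac14)$, put $h(x)=4\beta x_1-(1-4\beta)x_2$. Minimize $-x_1(1)$ subject to $\dot x=u\in[-1,1]^2$, $x(0)\in[0,1]\times\{0\}$ and

$$
\pm x_1\le x_1u_2,\qquad \pm x_2\le-x_2u_1, \tag{1}
$$

$$
x_2^2\le(t-\tfrac12)^2,\qquad h(x)^2\le(t-\alpha)^2. \tag{2}
$$

The zero process is admissible, so the problem is elementary.

The constraints (1) describe the classical relay oscillator: $\dot x_2=\operatorname{sign}x_1$ when $x_1\ne0$, and $\dot x_1=-\operatorname{sign}x_2$ when $x_2\neq0$. The set of times at which exactly one coordinate vanishes is null, since that coordinate has nonzero derivative there. It follows that $\rho=|x_1|+|x_2|$ is constant. If $\rho>0$, the state runs counterclockwise around a square with period $4\rho$.

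Along any process, $x_2$ and $h(x)$ are 1-Lipschitz in $t$. Hence (2) is equivalent to $x_2(\frac12)=0$ and $h(x(\alpha))=0$.

For $\rho>0$, the first condition means that $\rho=1/(4q)$ for an integer $q\ge1$. The cost is then $-1/(4q)$. Along the periodic extension of this motion, $h(x(t))$ vanishes exactly when $qt\in\beta+\frac12\mathbb Z$. Consequently

$$
\beta\notin\mathbb Z\alpha+\tfrac12\mathbb Z \tag{3}
$$

implies that only the zero arc is admissible.

The motion with $\rho=1/(4q)$ satisfies $|h(x(t))|\le|t-\alpha|+\|q\alpha-\beta\|$, so its violation is at most $3\|q\alpha-\beta\|$. Under (3) we obtain

$$
\Delta(i)\ge\frac1{4q}-3i\,\|q\alpha-\beta\|\qquad\text{for all } q,i\ge1. \tag{4}
$$

**Step 2: Choice of the parameters.** We use a lacunary construction of the kind that goes back to Khintchine in inhomogeneous approximation (see [17]).

Choose a strictly increasing function $I:\mathbb N\to\mathbb N$ such that $b_i\le1/(8q)$ for $i\ge I(q)$. For powers of two $8=d_1<d_2<\cdots$, put

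$$
\alpha=\sum_j\frac1{d_j},\qquad \delta_j=d_j\sum_{r>j}\frac1{d_r}.
$$

Then $d_j\alpha-\delta_j\in\mathbb Z$ and $d_j/d_{j+1}\le\delta_j\le2d_j/d_{j+1}$. We can therefore choose the $d_j$ successively so that

$$
\delta_{j+1}\le\frac{\delta_j}4,\qquad \delta_j\le\frac1{288\,d_j\,I(4d_j)}.
$$

For $c_j\in\{1,2\}$ set $\beta=\sum_jc_j\delta_j<\frac14$. Distinct sequences $(c_j)$ give distinct values of $\beta$. There are uncountably many, so one of them satisfies (3).

Let $q_j=\sum_{r\le j}c_rd_r\le4d_j$. Then

$$
\|q_j\alpha-\beta\|\le3\delta_{j+1}\le\frac1{24\,q_j\,I(q_{j+1})}.
$$

For $I(q_j)\le i\le I(q_{j+1})$, inequality (4) gives $\Delta(i)\ge1/(8q_j)\ge b_i$. This proves (a).

**Step 3: Adding INT.** Let $g^+$ belong to the problem just constructed. Add a state $x_3$ with $x_3(0)=0$ and a control $v\in[-1,1]$. Minimize $-x_1(1)+4x_3(1)$ subject to

$$
(\dot x_1,\dot x_2)=v^+u,\qquad \dot x_3=1-v^+,\qquad v^+(g^++|x_3|)-v^-\le0 .
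$$

The control $v=-1$ verifies INT. The extended velocity set consists of the convex combinations of a point of the convex set $\{(u,0,g^++|x_3|+s):u\in[-1,1]^2,\ s\ge0\}$ and a point of the ray $\{(0,1,s):s\ge0\}$. So CC holds.

On an admissible process, $v^+=0$ once $x_3>0$. Such a process therefore obeys (1) and (2) with $v=1$ up to some time $T$, after which $(x_1,x_2)$ stops, and $x_3(1)=1-T$. If $T\ge\frac12$, then $x_1\equiv0$ by (3). If $T<\frac12$, the cost is at least $-2+2=0$. Thus the value is again zero.

The processes used for (4), with $v=1$, keep their cost and violation. This proves (b). ∎

### C. Proof of Theorem 4.4

We combine three known devices: the encoding of machines by piecewise affine maps [18], their simulation with two registers and a clock [19], and the compression of an infinite computation into finite time [20]. The point to be checked is that all three fit into an elementary problem.

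**Step 1: A piecewise affine map.** Let $\omega=\sum_{j\ge1}a_j5^{-j}$, where $a_j=3$ if the $j$-th Turing machine halts and $a_j=1$ otherwise. Good approximations of $\omega$ determine its digits, so $\omega$ is not computable. It is the limit of a computable nondecreasing sequence of rationals $\omega_s$.

Consider a machine with three stacks of digits from $\{1,3\}$. One stack holds an infinite input. The other two start filled with 1's and act as a Turing tape. At stage $s$ the machine pops the $s$-th input digit and forms the base 5 fraction $\theta_s$ read so far. It halts if $\theta_s+5^{-s}<\omega_s$, and otherwise begins the next stage.

Encode each stack by its base 5 value, and the internal states by distinct rationals in $[0,1]$. A configuration is then a point $z\in[0,1]^4$. A top digit $a$ corresponds to the interval $[a/5,(a+1)/5]$. Each choice of a nonhalting state and three top digits thus gives a rational box $K_j$, and these boxes are pairwise disjoint. Pushing and popping are affine, so one step of the machine is a rational affine map $T_j:K_j\to[0,1]^4$.

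For $\theta\in[0,1]$, let $z_\theta$ be the initial configuration with input coordinate $\theta$. Its orbit stays in $\bigcup K_j$ forever exactly when $\theta$ has an expansion with digits in $\{1,3\}$ and $\theta\ge\omega$. The least such $\theta$ is $\omega$.

**Step 2: A differential inclusion.** Let $\xi=(c,z,z')\in\mathbb R^2\times\mathbb R^4\times\mathbb R^4$. We define finitely many rational polyhedra $P_\nu$ and constant velocities $v_\nu$.

Choose signs $\sigma_1,\sigma_2\in\{\pm1\}$ and $\sigma\in\{\pm1\}^4$. Require $\sigma_1c_1\ge0$ and $\sigma_2c_2\ge0$, and give $c$ the velocity $(-\sigma_2,\sigma_1)$. Complete the definition as follows.

- If $\sigma_2=1$, choose also an index $j$. Require that $z\in K_j$ and that $T_jz-z'$ lie in the closed orthant with signs $\sigma$. Give $(z,z')$ the velocity $(0,\sigma)$.
- If $\sigma_2=-1$, require that $z'-z$ lie in that orthant. Give $(z,z')$ the velocity $(\sigma,0)$.

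Consider

$$
\frac{d\xi}{d\tau}\in\operatorname{co}\{v_\nu:\xi\in P_\nu\},\qquad \xi(0)=\xi_\theta:=((1,0),z_\theta,0). \tag{5}
$$

The component $c$ is the oscillator (1), so $c_2$ is alternately positive and negative on intervals of length 2.

While $c_2>0$, the register $z$ is constant and must lie in some $K_j$. Each coordinate of $z'$ moves at unit speed to that of $T_jz$ and then stays there. While $c_2<0$, the register $z'$ is constant and is copied into $z$ in the same way. Each copy takes at most one unit of time.

Hence (5) has a solution on $[0,\infty)$ exactly when the orbit of $z_\theta$ stays in $\bigcup K_j$. That solution lies in $[-1,1]^{10}$.

**Step 3: Compression of time.** Take the state $(\theta,X)\in\mathbb R^{11}$, the initial set $\{(\theta,\xi_\theta):0\le\theta\le1\}$ and the cost $\theta$. The controls are $u\in[-2,2]^{10}$ and a probability vector $(\lambda_\nu)$. The dynamics are $\dot\theta=0$, $\dot X=u$. Impose

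$$
(1-t)\Big(u-\sum_\nu\lambda_\nu v_\nu\Big)+X=0,\qquad
\lambda_\nu\big(\zeta\cdot X-(1-t)\zeta_0\big)\le0,
$$

the latter for each inequality $\zeta\cdot\xi\le\zeta_0$ defining $P_\nu$. These constraints have degree two and are affine in the controls.

The substitution $X(t)=(1-t)\,\xi(-\log(1-t))$ identifies admissible arcs with solutions of (5) on $[0,\infty)$. Thus $\inf(Q)=\omega$.

Finally, $\inf(Q_i)$ is computable uniformly in $i$. Indeed, $g^+$ is convex in the control and Lipschitz on bounded sets. By Jensen's inequality, averaging a control over $N$ equal intervals raises the penalized cost by at most $Ci/N$, with $C$ fixed. What remains is the minimization of an explicit Lipschitz function over a rational polytope. A computable bound on $\Delta(i)$ tending to zero would therefore make $\omega$ computable. ∎

## VI. PROOF OF THEOREM 4.1

By H2 there is $X$ such that all solutions of the dynamics starting in $C_0$ satisfy $|x|\le X-1$. We work in the rectangle $[0,1]\times[-X,X]$, on which $|f|\le M$ for some $M\ge1$. There we set

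$$
F(t,x)=\{f(t,x,w):w\in W,\ g(t,x,w)\le0\}.
$$

The graph of $F$ is compact and semialgebraic. By CC its values are intervals, possibly empty.

A *trajectory* is a solution of $\dot x\in F(t,x)$. By Filippov's selection theorem [14], every trajectory is produced by a control with zero violation. Let $R$ be the set of points $(t,x)$ reached by trajectories from $\{0\}\times C_0$. It is compact by Proposition 3.2, and its slices $R(t)$ are nonempty. Put

$$
d(t,x)=\operatorname{dist}(x,R(t)).
$$

We show that $R$ is definable, and that $d$ obeys a Gronwall estimate away from finitely many times. The main difficulty is to restart the estimate just after each of those times.

### Step 1: Decomposition of the rectangle

Partition $[0,1]$ into finitely many intervals such that, over each open interval $(a,b)$ of the partition, finitely many semialgebraic $C^1$ *curves* $x=\xi(t)$ divide the rectangle into bands with the following properties.

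(i) On each band, either $F$ is empty, or $F=[A,B]$ with $A,B$ of class $C^1$. In the second case we call the band *live*.

(ii) Each curve is *sliding*, *rising* or *falling*. These mean, respectively, that along the whole curve $\dot\xi\in F$, $F\subset(\dot\xi,\infty)$, or $F\subset(-\infty,\dot\xi)$.

(iii) If $\xi$ bounds a live band, then each of $A-\dot\xi$ and $B-\dot\xi$ has constant sign, possibly zero, in the part of the band near $\xi$.

Property (ii) uses the convexity of the values of $F$. All three properties persist when the partition is refined.

Since the graph of $F$ is closed, a trajectory can arrive at a rising curve only from below and leave it only upward. The reverse holds for falling curves. This gives the following fact.

**(S)** If, at times in $(a,b)$, one trajectory arrives at a curve from a band and another leaves the curve into the same band, then the curve is sliding.

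Maximal solutions of $\dot x=A$ and $\dot x=B$ in a live band will be called *$A$-leaves* and *$B$-leaves*. They have endpoints on the boundary of the band. Inside the band, a trajectory cannot cross a $B$-leaf upward or an $A$-leaf downward. We *prolong* a leaf to $[a,b]$ by following the curves, if any, on which it starts and ends.

### Step 2: The reachable set

**Lemma 6.1:** The set $R$ is definable.

*Proof.* We proceed through the intervals of the partition, and so may assume that $R(a)$ is a finite union of intervals.

Fix a live band $\Omega$ over $(a,b)$. Let $\Sigma$ be the part of its boundary where $t<b$. Order $\Sigma$ by running backward in time along the lower curve, up the left side, and forward along the upper curve. For $q\in\Omega$, let $s_A(q),s_B(q)\in\Sigma$ be the initial points of the two leaves through $q$. By comparison, $s_B(q)\le s_A(q)$. We claim that

$$
q\in R\iff [s_B(q),s_A(q)]\cap R\ne\emptyset. \tag{6}
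$$

If a trajectory reaches $q$, its last point on $\Sigma$ lies in $[s_B(q),s_A(q)]$, again by comparison. This proves one implication.

For the other, let $D$ be the set of points of $\Omega$ that are no later than $q$ and lie weakly between the two prolonged leaves. From a point of $D$, follow a leaf forward until it meets one of the prolonged leaves. If it meets the leaf itself, continue along it to $q$. If it meets a prolongation, that curve is sliding by (S), and again we can continue to $q$. By Proposition 3.2, $q$ is reachable from every point of $\overline D$. Since $\overline D\supset[s_B(q),s_A(q)]$, (6) follows.

Next we show that $U=\{q\in\Omega:s_B(q)\le z\}$ is definable for each $z\in\Sigma$. By (iii), $B$-leaves cannot both start and end on the same curve. The prolonged $B$-leaves are therefore totally ordered, and their initial points respect this order. So $U$ is a union of leaves that contains, with each leaf, all lower ones.

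If $\emptyset\ne U\ne\Omega$, take the leaf through a boundary point of $U$ in $\Omega$. Then $U$ is the part of $\Omega$ below its prolongation, with or without the leaf itself. By Proposition 3.1(a), $U$ is definable. The same argument applies to $\{q:s_A(q)\ge z\}$.

The interval in (6) meets neither a falling lower curve nor a rising upper curve at a time $t>a$. Thus $R\cap\Omega$ is definable as soon as $R$ has finitely many components on the remaining parts of $\Sigma$. We check these parts in turn.

- On the left side this holds by assumption.
- On a sliding curve, $R$ occupies an interval of times.
- On a rising curve, $R$ is the trace of the closure of its part in the band below. On a falling curve, the same holds with the band above.

A band therefore depends on a neighbour only when the curve between them is crossed from that neighbour, and this dependence has no cycles. Bands that are not live do not meet $R$. By induction over the bands, $R$ is definable over $(a,b)$. Taking the closure gives $R(b)$. ∎

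Refine the partition so that, over each $(a,b)$, the endpoints of the components of $R(t)$ are finitely many definable $C^1$ functions $\gamma$. We may assume that each $\gamma$ either is one of the curves or lies in a band.

### Step 3: Propagation inside an interval

Let $\gamma$ be an upper endpoint. We claim that for all but finitely many $t$ there are $L_0(t),\delta_0(t)>0$ such that

$$
v-\dot\gamma(t)\le L_0(t)\,y\qquad\text{for } 0<y\le\delta_0(t),\quad v\in F(t,\gamma(t)+y). \tag{7}
$$

There is nothing to prove unless the points just above $\gamma$ lie in a live band. If $\gamma$ itself lies in that band, then $B(t,\gamma)\le\dot\gamma$, because the $B$-leaf from $(t,\gamma(t))$ stays in $R$. Since $B$ is $C^1$, (7) follows.

Suppose instead that $\gamma$ is one of the curves and that (7) fails for infinitely many $t$. By semialgebraicity it fails on an interval. For each $t$ in that interval there is an integer $N$ with

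$$
B(t,\gamma(t)+y)-\dot\gamma(t)\ge y^{1-1/N}\qquad(0<y<1/N).
$$

One value of $N$ serves for uncountably many $t$, hence for an interval of $t$. The $B$-leaves through points just above $\gamma$ at the middle of that interval then reach $\gamma$ in backward time. These points belong to $R$, a contradiction. This proves (7).

Lower endpoints are treated symmetrically. After a last refinement of the partition, $L_0$ and $\delta_0$ can be taken definable and continuous on each $(a,b)$.

We now fix one interval and translate time so that it is $(0,b)$. Below we choose constants subject to definable conditions involving a small parameter $\rho$. By definable choice, we take each of them to be a definable function of $\rho$.

**Lemma 6.2:** There is a positive increasing definable function $r(\rho)\le\rho$, defined for small $\rho$, with the following property. Let $(x,w)$ solve the dynamics in the rectangle on $[t_0,t_1]\subset[\rho,b-\rho]$, with $w(t)\in W$ and violation at most $r(\rho)$. If $d(t_0,x(t_0))\le r(\rho)$, then $d(t_1,x(t_1))\le\rho$.

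*Proof.* On $[\rho,b-\rho]$, let $L$ bound all the functions $L_0+1$ and $M+|\dot\gamma|$. Choose $\delta\le\rho$ smaller than all the $\delta_0$ and than a third of every gap between components of $R(t)$. Put $\eta=\delta\exp(-L)/3$.

For an upper endpoint $\gamma$, consider the compact set of $(t,x,w)$ on which $\eta\le x-\gamma\le\delta$ and $f-\dot\gamma\ge L(x-\gamma)$. By (7), $g^+$ is positive there. The same holds for the corresponding sets at lower endpoints. Let $\mu>0$ be a common lower bound for $g^+$ on these sets.

The function $y(t)=d(t,x(t))$ then satisfies

$$
\dot y\le Ly+Lg^+/\mu\qquad\text{a.e. where } \eta\le y\le\delta .
$$

With $r=\min\{\eta,\eta\mu/L\}$, Gronwall's inequality gives $y\le2\eta\exp L<\delta\le\rho$. The function $r$ is definable, positive and tends to zero, so it is increasing near zero. ∎

### Step 4: Leaves near the left end of the interval

Define the closed semialgebraic set

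$$
Z=\{(t,x):\operatorname{dist}(x,R(0))\le(M+2)t\}.
$$

A trajectory that stays in $Z$ on an interval $(0,t]$ starts in $R(0)$, so it lies in $R$.

The next lemma replaces the missing definability of the flow. Its proof is a Newton polygon analysis, in the spirit of the reduction of planar singularities [21], carried out at a point of the real spectrum [11].

**Lemma 6.3:** There is an integer $p_0$ such that, for all small $s$, every piece of a leaf that lies in $Z$ over $[E^{p_0}(s),s]$ contains a point with $d(t,x)\le r(t)$.

*Proof.* It suffices to treat the $B$-leaves of one band $\Omega$, since the argument for $A$-leaves is identical. We consider only small times.

Call a piece of a leaf over $[t_1,t_2]$ *bad* if it lies in $Z$ and satisfies $d(t,x)>r(t)$ throughout. Call a semialgebraic set $S\subset Z\cap\Omega$ *thin* if there is $p$ such that every bad piece in $S$ has $t_1>E^p(t_2)$. We must show that $Z\cap\Omega$ is thin.

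Finite unions of thin sets are thin, by Lemma 3.3. A set on which $t$ is bounded away from zero is thin. We shall use two further tests.

- $S$ is thin if $t_1$ is bounded below by a positive definable function of $t_2$ for the bad pieces in $S$. This follows from Proposition 3.1(b).
- $S$ is thin if it is *trapped*, meaning that the leaves through its points stay in $Z\cap\Omega$ for all smaller positive times. In that case $S\subset R$, and $S$ contains no bad piece.

Suppose that $Z\cap\Omega$ is not thin. Then the Boolean algebra of its semialgebraic subsets has an ultrafilter $\mathcal U$ with no thin member. We say that a property holds *eventually* if it holds on a member of $\mathcal U$. Every semialgebraic function has a limit along $\mathcal U$ in $[-\infty,\infty]$, and $t\to0$. We write $h\sim h'$ when $h/h'\to1$. All sets below are tacitly restricted to sufficiently small $t>0$.

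A graph $x=\theta(t)$ is either a solution, and then trapped, or transversal to the leaves. In both cases it is thin. By cell decomposition, every member of $\mathcal U$ therefore contains a member of the form $\{\theta_1(t)<x<\theta_2(t)\}$, which we call a *sector*.

There are two possibilities.

(I) For some semialgebraic germ $\theta$, the function $y=x-\theta(t)$ is not asymptotic to any $ct^e$ with $c\ne0$ and $e\in\mathbb Q$. Then each $|y|/t^e$ tends to $0$ or $\infty$. Reflecting $x$ if necessary, we assume $y>0$ eventually.

(II) There is no such germ.

Every semialgebraic function $h$ that is not eventually zero satisfies

$$
h\sim c\,t^ey^s\ \text{ in case (I)},\qquad h\sim c\,t^e\ \text{ in case (II)}, \tag{8}
$$

for some $c\neq0$ and $e,s\in\mathbb Q$. To see this, note first that (8) holds for each $x-\theta'(t)$. It follows for polynomials, which split over the field of germs into such factors and factors $(x-\theta')^2+\theta''^2$. A general $h$ satisfies a nontrivial equation $\sum_jP_j(t,x)h^j=0$. Two of its terms must have a ratio with finite nonzero limit, and this gives (8).

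In each case we now find a thin member of $\mathcal U$. In case (I), put

$$
\kappa=\sup\{e\in\mathbb Q:y/t^e\to0\},\qquad \lambda=t\,(B-\dot\theta)/y .
$$

Here $\theta$ is bounded, since otherwise $y\sim-\theta$. So $\kappa\in[0,\infty]$. Along leaves, $t\dot y=\lambda y$.

*Case (I) with $\kappa<\infty$.* For each $\varepsilon>0$, we have $|\log(y/t^\kappa)|\le\varepsilon\log(1/t)$ eventually.

If $\lambda\not\to\kappa$, choose $\varepsilon$ so that also $|\lambda-\kappa|\ge3\varepsilon$ eventually. Integrating along a piece in the resulting member gives $3\log(t_2/t_1)\le2\log(1/t_1)$. Thus $t_1\ge t_2^3$, and the member is thin.

If $\lambda\to\kappa$, then (8) applied to $\lambda-\kappa$ leaves two alternatives.

1. *Eventually $|\lambda-\kappa|\le t^\sigma$, for some $\sigma>0$.* This bound holds on a sector $\{c_1t^{e_1}<y<c_2t^{e_2}\}$ with $c_1,c_2>0$ and $e_2\le\kappa\le e_1$. Along a leaf in this sector, $y/t^\kappa$ changes by a factor less than 2 at small times. In the variable $y/t^\kappa$ the sector does not narrow as $t$ decreases. So the member $\{2c_1t^{e_1}<y<c_2t^{e_2}/2\}$ is trapped.

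2. *$\lambda-\kappa\sim cz$, where $z=(y/t^\kappa)^s\to0$, with $\kappa,s$ rational and $s\ne0$.* Then $t\dot z\sim c'z^2$ with $c'=cs$, and $z/t^\varepsilon\to\infty$ for every $\varepsilon>0$. Hence there is a member $\{t^\varepsilon<z<\varepsilon\}$ on which $t\dot z/(c'z^2)\in[\frac12,2]$.

   If $c'>0$, then $z$ decreases in backward time. Near the lower boundary we have $t\dot z/z<\varepsilon$, so there $z/t^\varepsilon$ increases in backward time. The member is trapped.

   If $c'<0$, integrating the equation for $1/z$ gives $\frac12|c'|\log(t_2/t_1)\le1/z(t_2)\le t_2^{-\varepsilon}$. The member is thin.

*Case (I) with $\kappa=\infty$.* Every member contains the member $S_N=\{0<y<t^N\}$ for all large $N$. In particular, the graph of $\theta$ lies in $Z$. On $S_N$ we may assume that $B-\dot\theta$ is either zero or within a factor 2 of some $ct^ey^s$.

If $s\le0$, take $N>e+1$. Then $|\dot y|\ge|c|t^e/2$ prevents a leaf from staying in $S_N$ over an interval $[t,2t]$. So $S_N$ is thin.

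Otherwise $B\to\dot\theta$ as $y\downarrow0$. Then $\theta$ is a trajectory and lies in $R$, and bad pieces satisfy $y>r(t)$. There are again two alternatives.

1. *$\lambda$ is eventually bounded above.* Choose $N$ with $\lambda\le N-1$ on $S_N$. A bad piece in $S_N$ has $r(t_2)<y(t_2)\le t_1^N(t_2/t_1)^{N-1}\le t_1$. So $S_N$ is thin.

2. *$\lambda\to+\infty$.* Then $c>0$, and either $s<1$, or $s=1$ and $e<-1$. For large $N$ we have $\lambda>N$ on $S_N$ at small times. In backward time a leaf either stays in $S_N$ or reaches the graph of $\theta$. So $S_N\subset R$, and $S_N$ is thin.

*Case (II).* Now put $\lambda=t\,\partial B/\partial x$, and let $\lambda_0$ be its limit. By (8) there is a sector $\{\theta_1<x<\theta_2\}$ on which one of the following holds:

- $\lambda_0$ is finite, and $\lambda\to\lambda_0$ uniformly as $t\to0$;
- $\lambda$ is within a factor 2 of some $ct^e$ with $e<0$.

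Write $x-\theta_j\sim c_jt^{e_j}$ for $j=1,2$. Take the index $j$ with the larger exponent and put $\theta=\theta_j+c_jt^{e_j}$. Then $x-\theta\sim c_3t^{e_3}$ with $e_3>\max\{e_1,e_2\}$. Choose a rational $N\ne\lambda_0$ strictly between these two numbers, and put $z=(x-\theta)/t^N$. Then $z\to0$, and the set $\{|z|\le1\}$ lies in the sector.

In this set the leaves solve $t\dot z=H(t,z)$, where $\partial H/\partial z=\lambda-N$. Let $\mu(t)$ be $\lambda_0-N$ or $ct^e$, according to the alternative above. Then $\partial H/\partial z$ is within a factor 3 of $\mu(t)$, and $|\mu|\ge c_0>0$.

If $H(t,0)/\mu(t)$ does not tend to zero, then $|t\dot z|$ is eventually bounded below while $|z|<1$. So $t_2/t_1$ is bounded on a member, which is thin.

If $H(t,0)/\mu(t)\to0$, then $H(t,\pm1)$ has the sign of $\pm\mu$. For $\mu>0$ the member $\{|z|\le1\}$ is trapped. For $\mu<0$ it is forward invariant. A limit of leaves that start in it at times tending to zero is then a solution $z_*$ that lies in it for all small $t$, and hence in $R$. A bad piece satisfies

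$$
r(t_2)<t_2^N\,|z(t_2)-z_*(t_2)|\le2\,t_2^N\,(t_1/t_2)^{c_0/3},
$$

so the member is thin.

Every case contradicts the choice of $\mathcal U$. ∎

### Step 5: Crossing an interval

Say that a time $a$ is *good* if there is a positive definable function $\varepsilon_a$ such that, for small $\rho$, every process with violation at most $\varepsilon_a(\rho)$ satisfies $d(a,x(a))\le\rho$. The initial time is good. We assume that the left end $0$ of our interval is good and prove that $b$ is good.

Let $J$ be the number of curves. Choose $p_1$ such that $E^{p_1}(s)\le r(s)/2$ for small $s$, and put

$$
p_2=p_1+2p_0,\qquad t_*=E^{(2J+1)p_2}(\rho).
$$

We claim that every process whose violation is below a suitable positive definable function of $\rho$ satisfies

$$
d(t,x(t))\le r(t)\qquad\text{for some } t\in[t_*,\rho]. \tag{9}
$$

We impose finitely many such bounds as we go. The first is $\operatorname{viol}\le\min\{\varepsilon_0(t_*),r(t_*)\}$. It gives $\operatorname{dist}(x(t),R(0))\le(M+1)t$ for $t\ge t_*$.

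For small $\rho$, each curve either lies in $Z$ over $(0,\rho]$ or misses $Z$ there. Hence a sliding curve that meets $Z$ over $(0,\rho]$ lies in $R$.

*a) Finding a long stay in one band.* By compactness there is $\mu>0$ such that, for $t\in[t_*,\rho]$ and each rising curve $\xi$,

$$
|x-\xi(t)|\le\mu\ \text{ and }\ g^+(t,x,w)<\mu\quad\Longrightarrow\quad f(t,x,w)-\dot\xi(t)\ge\mu .
$$

We arrange the symmetric statement for falling curves. Put $\eta=\min\{r(t_*)/2,\ \mu t_*/4\}$.

If the process comes within $\eta$ of a sliding curve during $[t_*,\rho]$, that curve meets $Z$, and (9) holds. Suppose that it does not.

For a rising curve, $y=x-\xi$ satisfies $\dot y\ge\mu-Cg^+$ whenever $|y|\le\mu$, where $C=(\mu+M+\max_{[t_*,\rho]}|\dot\xi|)/\mu$. Require $C\operatorname{viol}\le\eta$. Then $Y=y+C\int_{t_*}^tg^+$ increases at rate at least $\mu$ whenever $|Y|\le3\eta$. So the times at which $|y|\le\eta$ lie in one interval of length at most $4\eta/\mu\le t_*$. Falling curves are treated in the same way.

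The points $E^{jp_2}(\rho)$ divide $[t_*,\rho]$ into $2J+1$ intervals, each longer than $t_*$. Each of the at most $J$ exceptional intervals meets at most two of them. Hence on some interval $[t_1,t_2]$ with $t_1=E^{p_2}(t_2)$, the process stays in one band, at distance more than $\eta$ from every curve.

*b) Replacing the process by a trajectory.* Consider the compact set of points with $t\in[t_*,\rho]$ and $|x-\xi(t)|\ge\eta/2$ for every curve. Let $L$ bound $|\partial A/\partial x|$ and $|\partial B/\partial x|$ on its live part, and put $\sigma=\eta\exp(-L)/5$. By compactness there is $\mu'>0$ such that, on this set, $g^+<\mu'$ implies $F\ne\emptyset$ and $\operatorname{dist}(f,F)\le\sigma$.

Require $\operatorname{viol}<\mu'\min\{t_*,\sigma/(2M)\}$. Then the band found in a) is live, and

$$
\int_{t_1}^{t_2}\operatorname{dist}\big(\dot x,F(t,x)\big)\,dt\le2\sigma .
$$

Let $\tilde x$ start at $x(t_1)$, with velocity equal to the projection of $\dot x(t)$ onto $F(t,\tilde x(t))$. Gronwall's inequality gives $|\tilde x-x|\le2\sigma\exp L<\eta/2$. So $\tilde x$ is a trajectory in the band on all of $[t_1,t_2]$.

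*c) Replacing the trajectory by leaves.* Take the prolonged $B$-leaf through the initial point of $\tilde x$ and the prolonged $A$-leaf through its final point. Both lie weakly above $\tilde x$ on $[t_1,t_2]$, so they meet. Let $\hat x$ follow the first up to a meeting point and the second afterward.

If the meeting point is on the upper curve, that curve is sliding by (S). In either case $\hat x$ is a trajectory with the same endpoints as $\tilde x$. Its speed is at most $M$, so it lies in $Z$.

If $\hat x$ touches the upper curve, that curve lies in $R$, and so does the final point of $\hat x$. Otherwise $\hat x$ is a single leaf over one of the intervals

$$
[t_1,\,E^{p_1+p_0}(t_2)],\qquad [E^{p_1+p_0}(t_2),\,E^{p_1}(t_2)].
$$

Lemma 6.3 then gives a time $t'\le r(t_2)/2$ with $d(t',\hat x(t'))\le r(t')$. Lemma 6.2, with parameter $t'$, yields $d(t_2,\hat x(t_2))\le t'$.

In both cases

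$$
d(t_2,x(t_2))\le r(t_2)/2+\eta/2\le r(t_2),
$$

which proves (9).

*d) Reaching the right end.* Apply Lemma 6.2 with the time $t$ from (9) as parameter. It gives $d(b-\rho,x(b-\rho))\le\rho$. Therefore

$$
d(b,x(b))\le(M+1)\rho+\max\{d(b,z):z\in R(b-\rho)\}.
$$

The right side is a definable function of $\rho$ by Lemma 6.1. It tends to zero because $R$ is compact. After a definable change of the parameter $\rho$, this shows that $b$ is good.

### Step 6: Conclusion

We return to the original time variable. By induction over the partition, the final time is good. Proposition 3.1(b) gives $p$ such that, for small $\rho$,

$$
\operatorname{viol}(x,w)\le E^p(\rho)\quad\Longrightarrow\quad d(1,x(1))\le\rho .
$$

This is the first assertion of the theorem.

The cost $l(x(1))$ is bounded over all processes. A process whose penalized cost is below $\inf(Q)$ therefore has violation at most $C/i$. Being continuous and semialgebraic, $l$ is Hölder continuous on $[-X,X]$ with some exponent $\vartheta>0$. Hence, for large $i$,

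$$
\Delta(i)\le C'\big(\log^{(p)}(i/C)\big)^{-\vartheta}\le\frac1{\log^{(p+1)}i}.\qquad∎
$$
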